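# Memoryless Facility Location with Random Replacement Radii

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-pass memoryless algorithms for metric Facility Location. Such an algorithm stores only its open facilities, with one number for each, and pays for the most expensive set of facilities that it ever holds. Fotakis obtained competitive ratios of $13\frac23$ for uniform and $48.6$ for non-uniform facility costs. We give randomized algorithms with ratios $3.26$ and $9.4$, in expectation on every demand sequence fixed in advance. For uniform costs, the ratio drops to $2.5$ if the cost of a constant number of facilities is allowed as an additive term. We also prove a lower bound of $2.02$ for algorithms that open facilities at demand points and observe only distances to their open facilities.

**Keywords:** Facility Location, Streaming Algorithms, Online Algorithms.

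## 1 Introduction

A long stream of points is often summarized by a few of its members. The summary should be small, and each point of the stream should be close to some member of it. Facility Location combines these goals: we pay a price for each representative (facility) and the distance from each point (demand) to its nearest representative.

In the *memoryless* model of Fotakis [7], the open facilities are the only points that the algorithm remembers. Demands arrive in arbitrary order, and a demand that does not become a facility is forgotten. A new facility may replace old ones, but memory once bought is never refunded. So the algorithm pays for its peak facility cost, together with the distances of all demands to the current facilities. We ask how much is lost by working under these restrictions.

### 1.1 Related Work and Motivation

Meyerson's online algorithm [13] is memoryless but never closes a facility. With irrevocable openings and assignments, the optimal competitive ratio on $n$ demands is $\Theta(\log n/\log\log n)$ [6]. Constant ratios become possible when facilities can be merged, moved or closed [4, 5, 8], but these algorithms consult past demands. Other streaming algorithms estimate only the optimal cost (see e.g. [3]).

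The closest work is [7]. It proves a ratio of $13\frac23$ for uniform costs, with a remark that this can be lowered to $12$, and a ratio below $48.6$ for non-uniform costs. We know of no better bounds in the memoryless model.

Much smaller constants are known for online algorithms when the demands arrive in *uniformly random order*. For uniform costs, Kaplan, Naori and Raz [12] obtained a ratio of $3$, and Huang and Jiang [10] obtained $2.42$ when $n$ is known. Peng and Tang [15] obtained $4.2674$ for non-uniform costs, also for known $n$. A memoryless algorithm cannot shuffle its input, so these results do not apply here. They do suggest that the constants in [7] leave considerable room.

### 1.2 Contribution

For uniform facility costs $f$, we give a $3.26$-competitive memoryless algorithm. With different parameters, its expected cost is at most $2.5\,\mathrm{OPT}+O(f)$ (Theorem 1). No algorithm that opens facilities at demand points and sees only distances to its open facilities can replace $2.5$ by $2.02$ (Theorem 3). For non-uniform costs, with the potential facility locations known in advance as in [7], we obtain a ratio of $9.4$ (Theorem 2). Our algorithms have the same time and space bounds as those of [7].

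In the uniform case, each demand draws an exponentially distributed radius, and the algorithm essentially keeps the balls that contain no other ball. In [7], a radius is computed from the current configuration. Our radii are independent, so the configuration can be analyzed almost without reference to the arrival order. The main difficulty is to bound the *peak* number of facilities, which does depend on the order.

Replacement balls, the final distance, and the division into supported and unsupported facilities come from [7]. Keeping undominated balls is the rule of the Johnson–Mehl growth model [11]. Related uses of random labels include least-element lists [2], exponential shifts [14], and exponential clocks for Facility Location [1]. Our radii play the role that arrival times play in [10], and the conditioning in Lemma 3 parallels [10, Lemma 3.4]. Choosing a facility by a penalized distance, and charging its cost along the resulting envelope, appear in [15].

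### 1.3 Problem Definition and Notation

Let $(M,d)$ be a finite metric space, and let $f_w\ge0$ be the cost of a facility at $w\in M$. In the uniform case, $f_w=f>0$. We write $d(F,p)=\min_{w\in F}d(w,p)$ and $x^+=\max\{x,0\}$. A minimum over the empty set is $\infty$.

The demand sequence $u_1,\dots,u_n$ is arbitrary but fixed in advance. Demands at the same location are treated as distinct. If $F_t$ is the set of facilities open after $u_t$ is considered, then

$$\mathrm{ALG}=\max_{t\le n}\sum_{w\in F_t}f_w+\sum_{t\le n}d(F_n,u_t),\qquad \mathrm{OPT}=\min_{F\subseteq M}\Big\{\sum_{w\in F}f_w+\sum_{t\le n}d(F,u_t)\Big\}.$$

An algorithm is $\rho$-competitive if $\mathbb E[\mathrm{ALG}]\le\rho\,\mathrm{OPT}$ for every sequence. Our algorithms do not know $n$, so their guarantees apply to each prefix. As in [7], they store a location and a real radius for each open facility.

### 1.4 Roadmap

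Section 2 treats uniform costs and Section 3 non-uniform costs. The lower bound is in Section 4, and Section 5 lists some open questions.

## 2 The Algorithm for Uniform Facility Costs

Every open facility $w$ has a *replacement radius* $r_w$. The *final distance* of a point $p$ is

$$g(F,p)=\min_{w\in F}\{d(w,p)+r_w\}.$$

The algorithm RB is shown in Fig. 1. The parameter $\alpha$ balances the facility cost against the assignment cost. Taking $\sigma>1$ suppresses openings that would barely improve the final distance.

```
F ← ∅
for each new demand u:
    draw r_u independently, exponential with mean αf
    if σ·r_u < g(F,u) then
        remove from F every w with d(w,u) + r_u ≤ r_w
        add u to F, with radius r_u
```

**Fig. 1.** The algorithm *Random Balls* (RB), with parameters $\alpha>0$ and $\sigma\ge1$.

RB uses $O(\max_t|F_t|)$ space and the same amount of time per demand. The rest of this section proves the following.

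**Theorem 1.** *For uniform facility costs and every fixed demand sequence:*

*(a) With $\alpha=3.4$ and $\sigma=1$, RB satisfies $\mathbb E[\mathrm{ALG}]\le3.26\,\mathrm{OPT}$.*

*(b) There are absolute constants $\sigma>1$ and $B$ such that, with $\alpha=4.06$, RB satisfies $\mathbb E[\mathrm{ALG}]\le2.5\,\mathrm{OPT}+Bf$.*

### 2.1 Preliminaries

Scale distances and costs so that $\alpha f=1$. The radii then have mean $1$. We ignore ties between radii and their shifts, since they have probability zero.

Fix an optimal solution. We call its $k$ facilities *centers*, and the set $C$ of demands assigned to a center $c$ a *cluster*. For $u\in C$, let $d_u=d(u,c)$. Put

$$A_C=\sum_{u\in C}d_u,\qquad \mathrm{Asg}^*=\sum_CA_C,\qquad \mathrm{Fac}^*=kf=k/\alpha,\qquad S=k+\mathrm{Asg}^*.$$

Let $C_t$ be the part of $C$ that has arrived by time $t$, and write $g_t(p)=g(F_t,p)$. Finally, let

$$y_u=r_u+d_u,\qquad z_u=r_u-d_u .$$

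**Proposition 1.** *Let $b_1,\dots,b_m\ge0$, and let $r_1,\dots,r_m$ be independent exponentials of mean $1$. Put $G=\min_i\{b_i+r_i\}$ and $\Lambda(x)=\sum_i(x-b_i)^+$. Then $\Pr[G>x]=e^{-\Lambda(x)}$, the variable $\Lambda(G)$ is exponential with mean $1$, and $mx\le\sum_ib_i+\Lambda(x)$ for all $x$. In particular, $m\,\mathbb E[G]\le\sum_ib_i+1$.*

*Proof.* The first claim follows from independence. It implies the second, because $\Lambda$ is continuous and strictly increasing on $[\min_ib_i,\infty)$. The third is the sum of the inequalities $x\le b_i+(x-b_i)^+$. □

### 2.2 A Sketch of the Analysis

**Facility Cost.** Let $\sigma=1$. A facility $u$ cannot be open once its cluster has received a demand $v$ with $y_v<z_u$. So if $r_u$ is large compared to $d_u$, a demand with $y_v<y_u$ is likely to rule $u$ out. Roughly, $u$ survives one such demand with probability $O(d_u/r_u)$, which is not integrable over $r_u$. It survives two with probability $O(d_u^2/r_u^2)$, which integrates to $O(d_u)$. Hence all but two facilities per cluster can be charged to $\mathrm{Asg}^*$ (Lemma 1).

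At any single time, the expected number of facilities is at most about $k+2\,\mathrm{Asg}^*$. For $\sigma$ slightly above $1$, we show that a constant number of checkpoints determine the peak up to a small error, however long the sequence is (Lemma 2).

**Assignment Cost.** We route the demands of $C$ to the demand $w$ that minimizes $d(c,w)+r_w$. If $w\in C$, it is on average no farther from $c$ than a uniformly random member of $C$. A distant demand outside $C$ wins only with exponentially small probability (Lemma 3).

### 2.3 Final Distance

**Proposition 2.**

*(a) For all points $p,p'$, the value $g_t(p)$ is non-increasing in $t$, and $d(F_t,p)\le g_t(p)\le g_t(p')+d(p,p')$.*

*(b) If $w\in F_t$, then $g_t(w)=r_w$.*

*(c) If the demand $v$ has arrived by time $t$, then $g_t(p)\le d(p,v)+\sigma r_v$ for every $p$.*

*Proof.* If $u$ replaces $w$, then $d(p,u)+r_u\le d(p,w)+d(w,u)+r_u\le d(p,w)+r_w$. This gives monotonicity, and the rest of (a) follows from the definition.

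For (b), every facility $u$ present when $w$ opened has $d(w,u)+r_u>r_w$, by the opening test. So does every later facility that did not replace $w$.

For (c), the final distance of $v$ is at most $\sigma r_v$ just after $v$ is considered, whether or not $v$ opens. Now apply (a). □

If $u\in C$ is open at time $t$, then (b) and (c) give $r_u\le d_u+d_v+\sigma r_v$ for all $v\in C_t$. Therefore

$$z_u\le\sigma y_v\qquad\text{for all }u\in C\cap F_t\text{ and }v\in C_t. \tag{1}$$

### 2.4 Facility Cost

**Lemma 1.** *For $\sigma=1$, $\ \mathbb E[\max_t|F_t|]\le2k+\frac{17}4\mathrm{Asg}^*$.*

*Proof.* Call $u$ *supported* if $r_u\le2d_u$. This happens with probability at most $2d_u$. For an unsupported $u\in C$, call another demand $v\in C$

- a *killer* of $u$ if $y_v<z_u$;
- a *rival* of $u$ if $v$ is unsupported and $z_u\le y_v<y_u$.

List the killers and rivals of $u$ in order of arrival. We call $u$ *crowded* if the list begins with two rivals.

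At any time $t$, sort the open unsupported facilities of $C$ by increasing $y$. Let $u$ be one of them other than the first two. By (1), those two are rivals of $u$, and no killer of $u$ has arrived by time $t$. So $u$ is crowded. It follows that $\max_t|F_t|$ is at most $2k$ plus the total number of supported and crowded demands. It remains to prove that $u$ is crowded with probability at most $\frac94d_u$.

If $d_u=0$, then $u$ has no rivals. Otherwise, condition on $z_u=z$, where $z>d_u$ because $u$ is unsupported. A killer $v$ has $d_v<z$. So does a rival, since $3d_v<y_v<z+2d_u<3z$.

Fix $v$ with $d_v<z$. It is a killer exactly when $r_v\in[0,z-d_v)$. It is a rival when $r_v$ lies in an interval to the right of this one, of length at most

$$\min\{2d_u,\ (z+2d_u-3d_v)^+\}\ \le\ \frac{3d_u}{z}\,(z-d_v).$$

To check the inequality, note that for $d_v\le z/3$ the right side is at least $2d_u$. At $d_v=z/3$ it equals $z+2d_u-3d_v$, and beyond that point it decreases more slowly, since $d_u<z$.

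The density of $r_v$ is decreasing. Hence, given that $v$ is a killer or a rival, it is a rival with probability at most $3d_u/(3d_u+z)$. Condition further on the set of demands in the list. Their types remain independent, so the first two are rivals with probability at most the square of this bound. As the density of $z_u$ is at most $1$,

$$\Pr[u\text{ is crowded}]\le\int_{d_u}^\infty\Big(\frac{3d_u}{3d_u+z}\Big)^2dz=\frac94\,d_u .\qquad\square$$

**Lemma 2.** *For $\sigma=1+\varepsilon$ with $0<\varepsilon\le\frac12$,*

$$\mathbb E[\max_t|F_t|]\le k+2\,\mathrm{Asg}^*+O\big(\varepsilon S+\varepsilon^{-1}\log(1/\varepsilon)\big),$$

*where the hidden constant is absolute.*

*Proof.* Let $K=1+4/\varepsilon$. In this proof, $u$ is *supported* if $r_u\le Kd_u$.

*Step 1: a dominating process.* Suppose that $u,v\in C$ are open at the same time, with $u$ the earlier one, and let $\delta=d(u,v)$. Since $v$ opened, $(1+\varepsilon)r_v<r_u+\delta$. Since it did not replace $u$, we have $r_u<r_v+\delta$. Thus $\varepsilon r_v<2\delta$, and

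$$r_u+r_v<2r_v+\delta<K\delta\le K(d_u+d_v).$$

So one of the two is supported. Hence each cluster has at most one open unsupported facility at any time.

The *leader* of a nonempty $C_t$ is the demand that attains $G_t(C)=\min_{v\in C_t}y_v$. Call $u\in C_t$ *eligible* at time $t$ if $z_u\le\sigma G_t(C)$. Eligibility depends only on the radii in $C$, and once lost it is never regained. The leader is eligible, and by (1) so is every open facility.

Let $Y_t$ be the number of eligible supported demands plus the number of clusters that have an eligible unsupported demand. Let $X_t$ be the number of eligible demands that are not leaders. Then

$$|F_t|\le Y_t\le k+X_t. \tag{2}$$

*Step 2: a fixed time.* Condition on the leader and on $G=G_t(C)$ in every nonempty $C_t$. For the other demands $u\in C_t$, the variables $y_u-\max\{G,d_u\}$ are independent exponentials of mean $1$. Such a demand is eligible only if $y_u\le G+\varepsilon G+2d_u$, which has probability at most $\varepsilon G+2d_u$.

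By Proposition 1, these probabilities sum over $C_t$ to at most $(2+\varepsilon)A_C+\varepsilon E_C$. Here $E_C=\Lambda(G)$, and these variables are independent exponentials of mean $1$. An indicator $I$ of mean $p$ satisfies $\mathbb E[(1+\varepsilon)^I]\le e^{\varepsilon p}$. Removing the conditioning, we get

$$\mathbb E\big[(1+\varepsilon)^{X_t}\big]\le e^{\varepsilon(2+\varepsilon)\mathrm{Asg}^*}(1-\varepsilon^2)^{-k}. \tag{3}$$

*Step 3: checkpoints.* Call a demand a *restart* if it is unsupported and eligible on arrival, and its cluster had no eligible unsupported demand just before. Call a demand *active* if it is supported or a restart. The process $Y_t$ increases only when an active demand arrives, and then by at most one.

Eligibility is lost only when a new leader arrives, and that leader is itself eligible. So between two restarts of a cluster, a supported demand of that cluster must arrive. The expected number of supported demands is at most $K\,\mathrm{Asg}^*$. Hence the expected number of active demands is at most $k+2K\,\mathrm{Asg}^*\le2KS$.

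Let $t_0=0$. As long as possible, let $t_{i+1}$ be the first time such that the expected number of active demands in $(t_i,t_{i+1}]$ exceeds $\varepsilon S$. This defines $q\le1+2K/\varepsilon=O(\varepsilon^{-2})$ deterministic checkpoints. Block $i$ consists of the times strictly between $t_i$ and the next checkpoint, and the last block runs to the end of the sequence. Each block has at most $\varepsilon S$ active demands in expectation.

Let $H_i$ count the supported demands in block $i$, and let $R_i$ count the clusters that have a restart in it. The block contains at most $2H_i+R_i$ active demands. By (2),

$$\max_t|F_t|\le k+\max_iX_{t_i}+2\max_iH_i+\max_iR_i. \tag{4}$$

For any $q$ random variables $N_i$ and any $\beta>1$, Jensen's inequality gives

$$\mathbb E[\max_iN_i]\le\frac{\ln q+\max_i\ln\mathbb E[\beta^{N_i}]}{\ln\beta}.$$

Each $H_i$ and each $R_i$ is a sum of independent indicators and has mean at most $\varepsilon S$. Taking $\beta=2$ bounds the expectation of the last two terms of (4) by $O(\varepsilon S+\log q)$. Taking $\beta=1+\varepsilon$, and using (3) and $\ln(1+\varepsilon)\ge\varepsilon/(1+\varepsilon)$, gives

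$$\mathbb E[\max_iX_{t_i}]\le(1+\varepsilon)\big[(2+\varepsilon)\mathrm{Asg}^*+2\varepsilon k+\varepsilon^{-1}\ln q\big].$$

Substituting these bounds into (4) proves the lemma. □

### 2.5 Assignment Cost

The *winner* $w_c$ at a center $c$ is the demand $v$ that minimizes $d(c,v)+r_v$ over the entire sequence.

**Lemma 3.** *For every cluster $C$ with center $c$, $\ |C|\,\mathbb E[d(c,w_c)]\le A_C+1/e$.*

*Proof.* Condition on the radii outside $C$, and let $D=\min_{v\notin C}\{d(c,v)+r_v\}$. Put $\Lambda(x)=\sum_{u\in C}(x-d_u)^+$ and $\lambda=\Lambda(D)$. A demand $u\in C$ wins with probability

$$p_u=\int_{\min\{d_u,D\}}^{D}e^{-\Lambda(x)}\,dx,$$

and $\sum_{u\in C}p_u=1-e^{-\lambda}$. Since $p_u$ is non-increasing in $d_u$, Chebyshev's sum inequality [9] gives

$$|C|\sum_{u\in C}p_ud_u\le\Big(\sum_{u\in C}p_u\Big)\Big(\sum_{u\in C}d_u\Big)=(1-e^{-\lambda})A_C .$$

This completes the proof if $D=\infty$. Otherwise, with probability $e^{-\lambda}$ the winner lies outside $C$, at distance at most $D$ from $c$. By Proposition 1, $|C|D\le A_C+\lambda$. The two cases together contribute at most $A_C+\lambda e^{-\lambda}\le A_C+1/e$. □

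**Lemma 4.** *For every $\sigma\ge1$, the expected assignment cost is at most $2\,\mathrm{Asg}^*+k/e+2(\sigma-1)S$.*

*Proof.* Fix a center $c$. Let $\mathcal T$ be the event that some demand $v\ne w_c$ has $d(c,v)+r_v\le d(c,w_c)+\sigma r_{w_c}$. By Proposition 2(c), $g_n(c)\le d(c,w_c)+\sigma r_{w_c}$. So if $\mathcal T$ does not occur, the open facility that attains $g_n(c)$ must be $w_c$. In all cases,

$$d(F_n,c)\le d(c,w_c)+\sigma r_{w_c}\mathbf 1_{\mathcal T}. \tag{5}$$

Fix a demand $w$ and all other radii, and put $R=\min_{v\ne w}\{d(c,v)+r_v\}-d(c,w)$. Then $w$ wins when $r_w<R$, and in that case $\mathcal T$ occurs when $r_w\ge R/\sigma$. For $R>0$,

$$\int_0^{R/\sigma}re^{-r}\,dr=\sigma^{-2}\int_0^Rre^{-r/\sigma}\,dr\ge\sigma^{-2}\int_0^Rre^{-r}\,dr .$$

Averaging over the other radii and summing over $w$ gives $\mathbb E[r_{w_c}\mathbf 1_{\mathcal T}]\le(1-\sigma^{-2})\,\mathbb E[r_{w_c}]$.

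Since $r_{w_c}\le\min_{u\in C}y_u$, Proposition 1 gives $|C|\,\mathbb E[r_{w_c}]\le A_C+1$. Moreover, $\sigma(1-\sigma^{-2})\le2(\sigma-1)$. By (5) and Lemma 3,

$$|C|\,\mathbb E[d(F_n,c)]\le A_C+1/e+2(\sigma-1)(A_C+1).$$

The demands of $C$ pay at most $A_C+|C|\,d(F_n,c)$. Summing over the clusters proves the lemma. □

### 2.6 Concluding the Proof of Theorem 1

Recall that $f=1/\alpha$ and $k=\alpha\,\mathrm{Fac}^*$. For $\sigma=1$, Lemmas 1 and 4 give

$$\mathbb E[\mathrm{ALG}]\le\Big(2+\frac\alpha e\Big)\mathrm{Fac}^*+\Big(2+\frac{17}{4\alpha}\Big)\mathrm{Asg}^* .$$

Both coefficients are below $3.26$ for $\alpha=3.4$, which proves (a).

For $\sigma=1+\varepsilon$ and $\alpha=4.06$, we have $S\le\alpha\,\mathrm{OPT}$. Lemmas 2 and 4 give

$$\mathbb E[\mathrm{ALG}]\le\Big(1+\frac\alpha e\Big)\mathrm{Fac}^*+\Big(2+\frac2\alpha\Big)\mathrm{Asg}^*+O(\varepsilon)\,\mathrm{OPT}+O\big(\varepsilon^{-1}\log(1/\varepsilon)\big)f .$$

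The first two coefficients are below $2.494$. A sufficiently small constant $\varepsilon$ proves (b). □

**Remark.** For $\sigma=1$, Proposition 2 and the update rule show that $F_n$ consists exactly of the demands $u$ with $r_u<d(u,v)+r_v$ for all $v\neq u$. Thus the distribution of the final configuration does not depend on the arrival order.

## 3 The Algorithm for Non-Uniform Facility Costs

Now the metric and the facility costs are known in advance, and a demand may open a facility away from its own location. In the algorithm NRB (Fig. 2), each demand draws a random exchange rate between facility cost and distance. It then makes a *bid* $\varphi_u$ for the location that is best at this rate. Ties between locations are broken in a fixed order. The final distance is defined as before.

```
F ← ∅
for each new demand u:
    draw ξ_u independently, exponential with mean α
    let w ∈ M minimize 4·d(u,w) + ξ_u·f_w, and let φ_u be the minimum
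    if φ_u < g(F,u) then
        r ← (9/16)·φ_u − d(u,w)
        remove from F every x with d(x,w) + r ≤ r_x
        add w to F, with radius r_w = r
```

**Fig. 2.** The algorithm *Non-Uniform Random Balls* (NRB), with parameter $\alpha>0$.

NRB takes $O(|M|)$ time per demand. All that it retains from the sequence is the open facilities and their radii.

**Theorem 2.** *For arbitrary facility costs and every fixed demand sequence, NRB with $\alpha=4.72$ satisfies $\mathbb E[\mathrm{ALG}]\le9.4\,\mathrm{OPT}$.*

### 3.1 Preliminaries

We keep the notation $C$, $d_u$, $A_C$, $\mathrm{Asg}^*$ and $g_t$, without rescaling. Now $\mathrm{Fac}^*=\sum_cf_c$. Let $w_u$ be the location chosen by $u$, and let $\delta_u=d(u,w_u)$. Since $u\in C$ could have chosen its center $c$,

$$\varphi_u=4\delta_u+\xi_uf_{w_u}\le4d_u+\xi_uf_c. \tag{6}$$

**Proposition 3.** *Parts (a) and (b) of Proposition 2 hold for NRB. Once $u$ has been considered, its final distance is at most $\varphi_u$. If $u$ opened a facility, its final distance is at most $\frac9{16}\varphi_u$.*

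*Proof.* The radii are non-negative because $\delta_u\le\varphi_u/4$. Just before $w_u$ opens, its final distance exceeds $\varphi_u-\delta_u$, which is at least its new radius. In particular, an older facility at the same location is replaced. The proofs of (a) and (b) now apply as before. The remaining claims follow from the opening test, the choice of the radius, and (a). □

### 3.2 Facility Cost

Call a demand $u$, and any facility that it opens, *supported* if $\varphi_u\le16d_u$.

**Lemma 5.** *The expected total cost of all supported facilities ever opened is at most $\frac{16}\alpha\mathrm{Asg}^*$.*

*Proof.* As a function of $\xi=\xi_u$, the bid $\varphi_u(\xi)$ is a minimum of finitely many non-decreasing affine functions. It is continuous and non-negative, and its derivative equals $f_{w_u}$ except at finitely many points. The density of $\xi_u$ is at most $1/\alpha$. So the expected contribution of $u$ is at most

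$$\frac1\alpha\int_0^\infty\varphi_u'(\xi)\,\mathbf 1[\varphi_u(\xi)\le16d_u]\,d\xi\le\frac{16d_u}\alpha .\qquad\square$$

A cluster may have many unsupported facilities open together. However, an old one can survive only if it is cheap.

**Lemma 6.** *At every time, the open unsupported facilities created by the demands of $C$ cost at most $\frac{14}3f_c$ in total.*

*Proof.* Fix a time $t$. List, in order of arrival, the unsupported demands of $C$ that have opened a facility by then. After a listed demand $u$ is considered, the final distance of $c$ is at most $d_u+\frac9{16}\varphi_u\le\frac58\varphi_u$. The next listed demand $v$ passed the opening test, so

$$\varphi_v<d_v+\tfrac58\varphi_u\le\tfrac1{16}\varphi_v+\tfrac58\varphi_u .$$

Hence $\varphi_v\le\frac23\varphi_u$.

Suppose that $u$ is followed by exactly $j$ listed demands, and that its facility is still open at time $t$. Then $g_t(c)\le\frac58(\frac23)^j\varphi_u$. By Proposition 3, the radius of the facility equals its final distance. Therefore

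$$\tfrac9{16}\varphi_u-\delta_u=g_t(w_u)\le\delta_u+d_u+g_t(c)\le\delta_u+\tfrac1{16}\varphi_u+\tfrac58\big(\tfrac23\big)^j\varphi_u .$$

Rearranging gives $\xi_uf_{w_u}=\varphi_u-4\delta_u\le\frac54(\frac23)^j\varphi_u$. We also have $\xi_uf_{w_u}\le\varphi_u$.

On the other hand, (6) and $d_u<\varphi_u/16$ imply $\varphi_u\le\frac43\xi_uf_c$. So $f_{w_u}\le\min\{\frac43,\frac53(\frac23)^j\}f_c$. Summing over $j$ gives at most

$$\Big(\frac43+\frac53\sum_{j\ge1}\Big(\frac23\Big)^j\Big)f_c=\frac{14}3f_c .\qquad\square$$

### 3.3 Assignment Cost

**Lemma 7.** *The expected assignment cost is at most $\alpha\,\mathrm{Fac}^*+6\,\mathrm{Asg}^*$.*

*Proof.* By Proposition 3 and (6),

$$d(F_n,c)\le g_n(c)\le\min_{u\in C}\{d_u+\varphi_u\}\le\min_{u\in C}\{5d_u+\xi_uf_c\}.$$

Proposition 1, applied in units of $\alpha f_c$, gives $|C|\,\mathbb E[d(F_n,c)]\le5A_C+\alpha f_c$. If $f_c=0$, the same bound holds because a minimum is at most an average. The demands of $C$ pay at most $A_C+|C|\,d(F_n,c)$, and the lemma follows. □

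### 3.4 Concluding the Proof of Theorem 2

Lemmas 5, 6 and 7 give

$$\mathbb E[\mathrm{ALG}]\le\Big(\frac{14}3+\alpha\Big)\mathrm{Fac}^*+\Big(6+\frac{16}\alpha\Big)\mathrm{Asg}^* .$$

For $\alpha=4.72$, both coefficients are below $9.4$. □

## 4 A Lower Bound for Uniform Facility Costs

Call an algorithm *distance-based* if it can open a facility only at the current demand, and if all that it learns about that demand is its distances to the open facilities. We place no limit on its computation or on the numbers that it stores. RB and the uniform-cost algorithm of [7] are distance-based.

Opening facilities only at demand points already costs a factor of $2$ on a star. Forgetting the demands costs strictly more.

**Theorem 3.** *Suppose that a randomized distance-based algorithm satisfies $\mathbb E[\mathrm{ALG}]\le\rho\,\mathrm{OPT}+Bf$ on all instances with uniform facility costs, for constants $\rho$ and $B$. Then $\rho\ge180/89>2.02$.*

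*Proof.* Let $f=1$, let $N$ be a multiple of $30$, and take a large star with edges of length $1/4$. The sequence consists of six rounds of $N$ demands. There are $N/30$ *recurring* leaves, each of which receives one demand per round. Every other demand has a leaf of its own. The rounds are ordered independently and uniformly at random. Opening the hub and the recurring leaves shows that

$$\mathrm{OPT}\le1+\frac N{30}+6\cdot\frac{29N}{30}\cdot\frac14=1+\frac{89N}{60}.$$

We give the algorithm extra information. At the end of each round, we tell it which of its open facilities lie at recurring leaves. These leaves become *discovered*. Every later demand at a discovered leaf is announced together with the name of the leaf.

An unannounced demand is at distance $1/2$ from every open facility. So the observations made during a round do not depend on which of its unannounced demands are recurring. Suppose that $j$ leaves were discovered before the round. Given these observations and the algorithm's coins, each unannounced demand is recurring with probability $(N/30-j)/(N-j)\le1/30$.

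Let $P=\max_t|F_t|$. A leaf discovered at the end of a round holds a facility opened by an unannounced demand of that round. Hence each round discovers at most $\mathbb E[P]/30$ leaves in expectation, and the total number $J$ of discovered leaves satisfies $\mathbb E[J]\le\mathbb E[P]/5$.

At the end, at most $P+5J$ demands lie at open facilities, and each of the others pays at least $1/2$. Thus

$$\mathbb E[\mathrm{ALG}]\ge\mathbb E\big[P+\tfrac12(6N-P-5J)\big]\ge3N .$$

By averaging, the same bound holds for some fixed sequence. Letting $N\to\infty$ gives $\rho\ge180/89$. □

## 5 Conclusions

Independent random radii reduce the competitive ratio of memoryless Facility Location to $3.26$ for uniform costs and to $9.4$ for non-uniform costs. For distance-based algorithms with uniform costs and an additive $O(f)$ term, the optimal ratio lies between $2.02$ and $2.5$.

We do not know the exact value of that ratio, or whether $2.5$ can be achieved without the additive term. Our analysis assumes that the sequence is fixed in advance, and we leave open what can be achieved against an adversary who observes the open facilities. Finally, the ratio for non-uniform costs is still more than twice the random-order bound of [15].

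## References

1. H.-C. An, A. Norouzi-Fard, and O. Svensson. Dynamic Facility Location via Exponential Clocks. arXiv:1411.4476, 2014.
2. E. Cohen. Size-Estimation Framework with Applications to Transitive Closure and Reachability. *J. Computer and System Sciences*, 55(3):441–453, 1997.
3. A. Czumaj, A. Filtser, S. H.-C. Jiang, R. Krauthgamer, P. Veselý, and M. Yang. Streaming Facility Location in High Dimension via Geometric Hashing. arXiv:2204.02095, 2022.
4. G. Divéki and C. Imreh. Online Facility Location with Facility Movements. *Central European J. of Operations Research*, 19(2):191–200, 2011.
5. D. Fotakis. Incremental Algorithms for Facility Location and k-Median. *ESA '04*, LNCS 3221, 2004.
6. D. Fotakis. On the Competitive Ratio for Online Facility Location. *Algorithmica*, 50(1):1–57, 2008.
7. D. Fotakis. Memoryless Facility Location in One Pass. *ACM Transactions on Algorithms*, 7(4), 2011. Preliminary version in *STACS '06*, LNCS 3884.
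8. X. Guo, J. Kulkarni, S. Li, and J. Xian. On the Facility Location Problem in Online and Dynamic Models. *APPROX '20*, 2020.
9. G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 1934.
10. Y. Huang and S. H.-C. Jiang. The Power of Arrival Times in Random-Order Online Facility Location. arXiv:2607.10564, 2026.
11. W. A. Johnson and R. F. Mehl. Reaction Kinetics in Processes of Nucleation and Growth. *Trans. AIME*, 135, 1939.
12. H. Kaplan, D. Naori, and D. Raz. Almost Tight Bounds for Online Facility Location in the Random-Order Model. *SODA '23*, 2023.
13. A. Meyerson. Online Facility Location. *FOCS '01*, pp. 426–431, 2001.
14. G. L. Miller, R. Peng, and S. C. Xu. Parallel Graph Decompositions Using Random Shifts. *SPAA '13*, 2013.
15. B. Peng and Z. G. Tang. Random-Order Online Facility Location Beyond Uniform Opening Costs. arXiv:2607.22496, 2026.
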